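# Monroe's Rule for Single-Crossing Approval Preferences: A Faster Algorithm and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Hatschka, and Simola showed that an optimal Monroe committee of size $k$ can be found in $O(n^{11}m^5k)$ time when $n$ voters have single-crossing (voter-interval) approval preferences over $m$ alternatives. We reduce this bound to $O(nmk^4\log(2n/k))$, and to $O(nmk^2\log(2n/k))$ if $k$ divides $n$. For fixed $k$, our running time is within a logarithmic factor of the input size. We also extend polynomial-time solvability to approval profiles in which the supporters of each alternative form an arc on a circle of voters. Three other extensions are hard. The problem is W[1]-hard in the number of alternatives to delete to obtain a single-crossing approval profile, and it is NP-hard for voter-candidate interval approval profiles. Minimizing the maximum Borda misrepresentation is NP-hard for single-crossing linear preferences.

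## 1 Introduction

The Monroe rule [16] elects $k$ alternatives and divides the voters among them as evenly as possible, so as to minimize the voters' dissatisfaction with their representatives. One may minimize either the sum or the maximum of the dissatisfactions. Winner determination is NP-hard [2, 17], which has motivated the study of structured preferences, notably single-peaked (SP) and single-crossing (SC) ones.

Betzler et al. [2] gave polynomial-time algorithms for SP approval preferences and, under the maximum objective, for SP linear preferences. Skowron et al. [18] proved NP-hardness for SC linear preferences under the sum objective and left the maximum objective open. The main theorem of Chen et al. [5] states that SC approval preferences admit a polynomial-time algorithm. Their dynamic program (DP) has thirteen indices and takes $O(n^{11}m^5k)$ time, which to our knowledge is the best bound so far. They asked for a faster algorithm. They also asked whether their XP algorithms for the number of alternatives to delete to reach an SP or SC profile can be made fixed-parameter tractable (FPT).

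Recent progress on these domains concerns Thiele rules, which place no limit on how many voters a winner represents. Manurangsi and Sornat [15] and Avramidis et al. [1] compute these rules in polynomial time for SC approval profiles. The latter algorithm works on the voter-candidate interval (VCI) domain [11], which contains both the SP and the SC approval profiles.

**Our contributions.** In Section 3, we solve the SC approval case in $O(\|\mathcal P\|\,k^4\log(2n/k))$ time, where $\|\mathcal P\|=O(nm)$ is the size of the profile. This improves the bound of [5] by a factor of $\Omega(n^7m^4)$ for every $k$. The algorithm also handles capacities that depend on the alternative. With one more factor of $\|\mathcal P\|$, it computes Monroe winners for voters on a circle.

We start from Glover's greedy rule for convex bipartite matching [10]. Like Lawler's algorithm for preemptive scheduling [14], we add intervals by increasing right endpoint and tabulate fully covered blocks. The speedup comes from the observation that two partial solutions can be merged *even if they use the same alternatives*. No bookkeeping is then needed to keep partial solutions disjoint, and an alternative can be inserted by repeatedly squaring a small table.

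In Sections 4 and 5, we show where tractability ends. Unless FPT = W[1], there is no FPT algorithm for approval profiles in the number of deleted alternatives. Unlike Thiele rules, the Monroe rule is NP-hard on the VCI domain. From this we derive NP-hardness of the maximum objective for SC linear preferences, the case left open in [5, 18]. Table 1 summarizes the results.

| Preferences | Objective | Before | This paper |
|---|---|---|---|
| SC approval | sum, max | $O(n^{11}m^5k)$ [5] | $O(nmk^4\log(2n/k))$ (T1) |
| Circular SC approval | sum, max | – | P (T2) |
| $t$-alternatives nearly SC or SP approval | sum, max | XP [5] | W[1]-hard (T3) |
| VCI approval | sum, max | – | NP-hard (T4) |
| SC linear (Borda) | max | open [5, 18] | NP-hard (T5) |

*Table 1: Winner determination under the Monroe rule. T$i$ refers to Theorem $i$, and a dash means that we know of no earlier result.*

## 2 Preliminaries

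We write $[t]=\{1,\dots,t\}$. Intervals consist of integers unless we call them real. Vectors are compared componentwise.

**Profiles and structured preferences.** A profile $\mathcal P$ has voters $[n]$ and a set $\mathcal C$ of $m$ alternatives. In a *linear* profile each voter ranks $\mathcal C$. In an *approval* profile each voter approves a subset of $\mathcal C$. We then write $A(c)$ for the set of supporters of $c$ and put $\|\mathcal P\|=n+m+\sum_c|A(c)|$.

**Definition 1 (Domains).** An approval profile is

- *SC* if the voters can be ordered so that every $A(c)$ is an interval;
- *circular SC* if the voters can be placed on a circle so that every $A(c)$ is an arc;
- *SP* if the alternatives can be ordered so that every voter approves an interval;
- *VCI* if voters and alternatives can be given closed real intervals so that a voter approves an alternative exactly when their intervals meet.

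It is *$t$-alternatives nearly SC* (resp. *SP*) if deleting at most $t$ alternatives makes it SC (resp. SP). A linear profile is *SC* if the voters can be ordered so that every pair of alternatives changes its relative order at most once.

SC and SP approval profiles are also called voter-interval and candidate-interval profiles [8]. An SC order of an approval profile can be found in $O(\|\mathcal P\|)$ time, and a circular one in $O(nm)$ time [3].

**The Monroe rule.** Let $1\le k\le\min\{n,m\}$, and put
$$q=\lfloor n/k\rfloor,\qquad r=n-kq,\qquad K=(k-r+1)(r+1).$$
Then $K=O(k^2)$, and $K=k+1$ if $k$ divides $n$. A *solution* elects $k$ alternatives and assigns every voter to one of them, so that $r$ winners represent $q+1$ voters each and the others represent $q$ voters each.

In an approval profile, a voter is *happy* if she approves her representative. Her misrepresentation is 0 if she is happy and 1 otherwise. A solution is *perfect* if all voters are happy. In a linear profile, a voter's (Borda) misrepresentation is the number of alternatives she prefers to her representative.

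> **Monroe-MW$^+$** (resp. **Monroe-MW$^{\max}$**)
> **Input:** A profile $\mathcal P$ and a committee size $k$.
> **Task:** Find a solution that minimizes the sum (resp. maximum) of the misrepresentations.

For approval profiles, a solution with minimum sum also has minimum maximum. Both problems are at least as hard as deciding whether a perfect solution exists.

## 3 Monroe for SC approval preferences

In Section 3.1 we introduce a more general problem and a greedy assignment procedure. In Section 3.2 we show how its outcomes can be merged and split. Section 3.3 presents the DP, and Section 3.4 extends it to the circle.

### 3.1 Additional definitions

Suppose that there are $d$ *seat types*, and that alternative $c$ has *capacity* $u(c,i)\in\{0,\dots,u_{\max}\}$ when it holds a seat of type $i$. A *plan* gives at most one seat to each alternative. An alternative without a seat has capacity 0. The *cost* of a plan is the vector in $\mathbb N^d$ that counts its seats of each type. A *$b$-plan* is a plan of cost at most $b$.

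> **Seat Allocation**
> **Input:** An SC approval profile, capacities $u(c,i)$, and a budget $B\in\mathbb N^d$.
> **Task:** Find a $B$-plan and an assignment of as many voters as possible to approved alternatives, within the capacities of the plan.

We name the voters in SC order and ignore alternatives without supporters. We number the alternatives so that $A(c_j)=[\mathrm{fi}_j,\mathrm{la}_j]$ and $\mathrm{la}_1\le\dots\le\mathrm{la}_m$. We also add a dummy voter 0 who approves nothing.

**Definition 2 (Sweep).** The *sweep* of a plan $\pi$ starts with all voters *free* and handles $c_1,\dots,c_m$ in turn. Alternative $c_j$ repeatedly *takes* the leftmost free voter of $A(c_j)$, until its capacity is reached or no such voter remains. We write $F(\pi)$ for the set of voters that are free at the end. It always contains 0.

### 3.2 Technical lemmas

The first lemma is a form of Glover's rule [10]. We include the short proof.

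**Lemma 1.** *For every plan, the sweep assigns the largest possible number of voters to approved alternatives within the capacities.*

*Proof.* Replace each alternative by as many consecutive copies of capacity one as its capacity. Choose a maximum matching of voters to approved copies that agrees with the sweep on a longest initial sequence of copies. Suppose that they first disagree at copy $z$.

The sweep gives $z$ some voter $v$, because otherwise all supporters of $z$ belong to earlier copies in both matchings. In the maximum matching, $v$ does not belong to an earlier copy. If $v$ or $z$ is unmatched there, we can reassign $v$ to $z$ without loss. Otherwise, $z$ has a voter $w>v$, and $v$ belongs to a later copy $z'$. The interval of $z'$ contains $v$ and ends no earlier than that of $z$, so it contains $w$. We can therefore exchange $v$ and $w$. Both cases lengthen the agreement, a contradiction. ∎

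The next lemma does not require the two plans to use different alternatives.

**Lemma 2 (Merging).** *Given an $a$-plan $\pi$ and a $b$-plan $\pi'$, there is an $(a+b)$-plan $\pi''$ that seats only alternatives seated by $\pi$ or $\pi'$ and satisfies $F(\pi'')\subseteq F(\pi)\cap F(\pi')$.*

*Proof.* Combine the two plans. An alternative that receives two seats keeps one of largest capacity. No capacity is now smaller than in $\pi$ or in $\pi'$.

In any sweep, a voter $v$ is free after the turn of $c_j$ if and only if both of the following hold before that turn:

- $v$ is free;
- $v\notin A(c_j)$, or the number of free voters in $[\mathrm{fi}_j,v]$ exceeds the capacity of $c_j$.

Shrinking the set of free voters or raising the capacity can only make these conditions harder to satisfy. The claim follows by induction on $j$. ∎

Conversely, a plan falls apart at every free voter.

**Lemma 3 (Splitting).** *Let $y\in F(\pi)$. Let $\pi^-$ and $\pi^+$ be the restrictions of $\pi$ to the alternatives with $\mathrm{fi}_j\le y$ and $\mathrm{fi}_j>y$, respectively. Then $F(\pi^-)$ agrees with $F(\pi)$ on $[0,y]$, and $F(\pi^+)$ agrees with $F(\pi)$ on $(y,n]$.*

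*Proof.* Since $y$ stays free, each alternative of $\pi^-$ either has its whole interval to the left of $y$ or reaches its capacity before $y$. Its turn in the sweep of $\pi$ therefore depends only on voters to the left of $y$, and takes only such voters. The turn of an alternative of $\pi^+$ involves only voters to the right of $y$. By induction over the turns, each alternative takes the same voters in the sweep of its own part as in the sweep of $\pi$. ∎

### 3.3 The DP tables

**Intuition.** For each voter $x$ and each budget, we record how long a block of taken voters ending at $x$ can be. To extend such a block with a new alternative of capacity $u$, we walk left from $x$, jumping over known blocks and stepping over at most $u$ free voters. If we get past the start of the new alternative's interval, its turn in the sweep fills all these gaps. A walk with $2g$ gaps consists of two walks with $g$ gaps, which permits repeated squaring.

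**The tables.** Throughout, $x\in[0,n]$ and $0\le b\le B$. For $j\in[0,m]$, let $L_j(x,b)$ be the least $y\in[0,x]$ such that some $b$-plan on $c_1,\dots,c_j$ leaves no free voter in $(y,x]$. Thus $L_0(x,b)=x$.

Now fix $j\ge1$. Call an interval *$g$-good* for a plan if it contains at most $g$ free voters, none of them smaller than $\mathrm{fi}_j$. Let $R_g(x,b)$ be the least $y\in[0,x]$ such that $(y,x]$ is $g$-good for some $b$-plan on $c_1,\dots,c_{j-1}$. Then
$$R_g(x,b)=L_{j-1}(x,b)\quad\text{if } g=0 \text{ or } x<\mathrm{fi}_j. \tag{1}$$

A plan that attains an entry is a *witness* for it. Every entry with first argument $x$ is at most $x$. Both tables are nondecreasing in $x$, because their defining conditions are inherited by subintervals. We also use the nondecreasing map
$$\mathrm{step}(y)=\begin{cases}y-1&\text{if }y\ge \mathrm{fi}_j,\\ y&\text{otherwise.}\end{cases}$$

**Lemma 4.** *For all $g,h\ge 1$,*
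$$R_1(x,b)=\min_{0\le a\le b}R_0\big(\mathrm{step}(R_0(x,a)),\,b-a\big), \tag{2}$$
$$R_{g+h}(x,b)=\min_{0\le a\le b}R_h\big(R_g(x,a),\,b-a\big). \tag{3}$$

*Proof.* We begin with (3). Fix $a$, and let $y=R_g(x,a)$ and $z=R_h(y,b-a)$. Merge witnesses of these two entries by Lemma 2. For the resulting $b$-plan, $(y,x]$ is $g$-good and $(z,y]$ is $h$-good. Hence $R_{g+h}(x,b)\le z$.

Conversely, let $\pi$ be a witness for $z=R_{g+h}(x,b)$. If $(z,x]$ contains at most $g$ free voters, then the term with $a=b$ is at most $z$. Otherwise, let $y$ be the $(g+1)$-st free voter of $(z,x]$ from the right. Split $\pi$ at $y$ by Lemma 3, and let $a$ be the cost of $\pi^+$. Then $(y,x]$ is $g$-good for $\pi^+$, and $(z,y]$ is $h$-good for the $(b-a)$-plan $\pi^-$. By monotonicity,
$$R_h(R_g(x,a),b-a)\le R_h(y,b-a)\le z.$$

For (2), fix $a$, and let $y=R_0(x,a)$ and $z=R_0(\mathrm{step}(y),b-a)$. After merging witnesses, the only voter of $(z,x]$ that can be free is $y$, and only if $y\ge\mathrm{fi}_j$. Hence $R_1(x,b)\le z$.

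Conversely, let $\pi$ be a witness for $z=R_1(x,b)$. If $(z,x]$ has no free voter, take $a=b$. Otherwise, split $\pi$ at the unique free voter $y\ge\mathrm{fi}_j$ of this interval, and let $a$ be the cost of $\pi^+$. Then $\mathrm{step}(R_0(x,a))\le y-1$ and $R_0(y-1,b-a)\le z$, so the term for $a$ is at most $z$. ∎

**Lemma 5.** *If $x\notin A(c_j)$, then $L_j(x,b)=L_{j-1}(x,b)$. If $x\in A(c_j)$, then $L_j(x,b)$ is the minimum of $L_{j-1}(x,b)$ and of those values*
$$R_{u(c_j,i)}(x,b-e_i)\qquad(i\in[d],\ b_i\ge1)$$
*that are smaller than $\mathrm{fi}_j$. Here $e_i$ is the $i$-th unit vector.*

*Proof.* If $x<\mathrm{fi}_j$, then $c_j$, which is handled last, does not affect $[0,x]$. If $x>\mathrm{la}_j$, then $x$ approves none of $c_1,\dots,c_j$, and both entries equal $x$.

Now let $x\in A(c_j)$. Clearly $L_j(x,b)\le L_{j-1}(x,b)$. Suppose that $y=R_{u(c_j,i)}(x,b-e_i)<\mathrm{fi}_j$. A witness leaves no free voter in $(y,\mathrm{fi}_j)$ and at most $u(c_j,i)$ free voters in $[\mathrm{fi}_j,x]$. The latter are the leftmost free voters of $A(c_j)$. If we give $c_j$ a seat of type $i$, it takes all of them. Thus $L_j(x,b)\le y$.

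Conversely, let $\pi$ be a witness for $y=L_j(x,b)$, and let $\pi'$ be $\pi$ without $c_j$. By minimality, $y\in F(\pi)$. If $c_j$ takes no voter of $(y,x]$, then $\pi'$ shows that $L_{j-1}(x,b)\le y$. Otherwise $y<\mathrm{fi}_j$, since $c_j$ would have taken $y$ first if $y$ approved it. Let $i$ be the seat type of $c_j$. Every voter of $(y,x]$ that is free under $\pi'$ is taken by $c_j$. Hence $(y,x]$ is $u(c_j,i)$-good for $\pi'$, and $R_{u(c_j,i)}(x,b-e_i)\le y<\mathrm{fi}_j$. ∎

Finally, let $M(x,b)$ be the least number of free voters in $[1,x]$ over all $b$-plans. This number is nondecreasing in $x$, and $M(0,b)=0$.

**Lemma 6.** *For $x\ge1$, the entry $M(x,b)$ is the minimum of $M(x-1,b)+1$ and of all values $M(L_m(x,a),b-a)$ with $0\le a\le b$ and $L_m(x,a)<x$.*

*Proof.* The first value is clearly an upper bound, and the others are upper bounds by Lemma 2. Let $\pi$ attain $M(x,b)$. If $x$ is free, then $M(x-1,b)+1\le M(x,b)$. Otherwise, split $\pi$ at the largest free voter $y<x$, and let $a$ be the cost of $\pi^+$. Then $L_m(x,a)\le y$, and
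$$M(L_m(x,a),b-a)\le M(y,b-a)\le M(x,b).\qquad∎$$

**Proposition 1.** *Seat Allocation can be solved in $O(d\,\|\mathcal P\|\,K_B^2\log(u_{\max}+2))$ time, where $K_B=\prod_{i=1}^d(B_i+1)$.*

*Proof.* We keep one table $L$, initialized to $L_0$, and update it for $j=1,\dots,m$.

In round $j$, we compute $R_g(x,b)$ only for $x\in A(c_j)$. Recurrences (2) and (3) never increase the first argument, so by (1) every other entry they need can be read from $L$. Each table $R_g$ therefore takes $O(|A(c_j)|K_B^2)$ time. Starting from $R_1$, binary exponentiation with (3) yields all tables $R_{u(c_j,i)}$ after computing $O(d\log(u_{\max}+2))$ tables. We then update $L$ on $A(c_j)$ by Lemma 5. Summing over $j$ gives the stated bound. The table $M$ takes another $O(nK_B^2)$ time.

With each entry we store a witness, as a sorted list of at most $\sum_iB_i<K_B$ seats. Once the best term of a recurrence is known, we obtain a witness in $O(K_B)$ time by merging at most two lists or by adding one seat. By Lemma 1, a witness of $M(n,B)$ and its sweep are optimal. The sweep takes $O(\|\mathcal P\|)$ time. ∎

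**Theorem 1.** *For SC approval profiles, Monroe-MW$^+$ and Monroe-MW$^{\max}$ can be solved in $O(\|\mathcal P\|\,K^2\log(2n/k))$ time. This is $O(nmk^4\log(2n/k))$ in general, and $O(nmk^2\log(2n/k))$ if $k$ divides $n$.*

*Proof.* Apply Proposition 1 with $k-r$ seats of capacity $q$ and $r$ seats of capacity $q+1$, so that $K_B=K$. Every Monroe solution gives a feasible plan together with an assignment of its happy voters.

Conversely, take an optimal plan and assignment. Give the unused seats to arbitrary unseated alternatives of the original profile, which is possible because $k\le m$. The capacities now sum to $n$. Distributing the unassigned voters over the remaining capacity therefore yields a Monroe solution, and no happy voter is lost. ∎

### 3.4 Voters on a circle

An alternative whose arc crosses a given cut of the circle may need voters on both sides. We show that, for a suitable cut, each alternative needs only one side, and that a single threshold determines which.

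**Theorem 2.** *For circular SC approval profiles, Monroe-MW$^+$ and Monroe-MW$^{\max}$ can be solved in $O(\|\mathcal P\|^2K^2\log(2n/k))$ time.*

*Proof.* We may assume that the profile contains at least one approval. Unroll the circle, so that each integer stands for a voter modulo $n$. A nonempty arc $A(c_j)$ becomes a sequence of disjoint intervals, its *copies*, which are translates of each other by multiples of $n$. If the arc is the whole circle, we fix an arbitrary starting point. The *key* of a copy of $A(c_j)$ is its right endpoint plus $j/(m+1)$. All keys are distinct.

Given a solution and a happy integer $v$, let $J_v$ be the copy of her representative's arc that contains $v$, and let $\kappa_v$ be its key. Choose a solution with the most happy voters. Subject to this, minimize the sum of $(\kappa_v-v)^2$ over the happy $v\in[n]$. We claim that
$$\text{there are no happy } v<w \text{ with } v\in J_w \text{ and } \kappa_w<\kappa_v. \tag{4}$$
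Indeed, such $v$ and $w$ stand for different voters, and $w\in J_v$. Exchanging their representatives keeps both happy and lowers the sum by $2(\kappa_v-\kappa_w)(w-v)>0$.

Let $J$ have the largest key among the copies $J_v$ with $v\le0$, and let $x$ be the largest integer with $J_x=J$. Call a copy *early* if it starts at or before $x$ and its key is at most that of $J$. We show that, for happy $v$, the copy $J_v$ is early if and only if $v\le x$.

- Let $v\le x$. If $v\le0$ or $v=x$, then $J_v$ is early by the choice of $J$. Otherwise $v\in J$, and (4) applied to $v<x$ gives $\kappa_v\le\kappa_x$.
- Let $v>x$, so that $J_v\ne J$. If $J_v$ were early, then $x\in J_v$ and $\kappa_v<\kappa_x$, contradicting (4).

Define a profile $\mathcal P(J,x)$ on the voters $x+1,\dots,x+n$ in which each alternative keeps only the supporters in its first copy that is not early. This profile is SC and arises from $\mathcal P$ by deleting approvals. If $v\in(x,x+n]$ is happy, then $J_v$ is not early but the preceding copy $J_{v-n}$ is. Hence $v$ remains happy in $\mathcal P(J,x)$.

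Up to translation by multiples of $n$, there are at most $\|\mathcal P\|$ pairs $(J,x)$ with $x\in J$. We apply Theorem 1 to every $\mathcal P(J,x)$ and return the best solution. ∎

## 4 Parameterized complexity

Chen et al. [5] handle deleted alternatives by tracking how many voters each of them receives. This idea fits directly into Seat Allocation.

**Corollary 1.** *Given an approval profile and $t$ alternatives whose deletion makes it SC, Monroe-MW$^+$ and Monroe-MW$^{\max}$ can be solved in $O\big((t+2)3^t(q+2)^{2t}\,\|\mathcal P\|\,K^2\log(2n/k)\big)$ time.*

*Proof.* For each of the $t$ alternatives, guess whether it has a seat of capacity $q$, a seat of capacity $q+1$, or none. Deduct these seats from the budget and delete the $t$ alternatives. For each deleted alternative $z$ with a seat, introduce a new seat type whose budget is the capacity of $z$.

For each voter $v$, add an alternative approved only by $v$. It has capacity 1 on the type of $z$ whenever $v\in A(z)$, and capacity 0 on all other types. The original alternatives have capacity 0 on the new types. Assigning $v$ to her new alternative on a seat of the type of $z$ then corresponds exactly to assigning her to $z$. The new profile is SC, and $K_B\le K(q+2)^t$. Apply Proposition 1 and complete the solution as in Theorem 1. ∎

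We next show that the exponent must grow linearly with $t$, assuming the Exponential Time Hypothesis (ETH). Bin Packing asks whether $N$ items with positive integer sizes fit into $t$ bins of capacity $Q$. With unary input it is W[1]-hard with respect to $t$ [12]. Under the ETH it cannot be solved in $2^{o(N)}Q^{o(t)}$ time [4, Theorem 1.1].

**Theorem 3.** *For approval profiles, Monroe-MW$^+$ and Monroe-MW$^{\max}$ are W[1]-hard with respect to $t$, even given $t$ alternatives whose deletion makes the profile both SC and SP. Under the ETH, they cannot be solved in $f(t)(n+m)^{o(t)}$ time for any function $f$.*

*Proof.* Take a Bin Packing instance. An item of size $Q$ can be removed together with one bin. After discarding trivial instances and adding items of size 1, we may assume that all sizes are smaller than $Q$ and sum to $tQ$. Let $N'$ be the resulting number of items, and put $q=(t+1)Q$ and $k=N'+t$.

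For each item, say of size $s$, create a segment of voters that consists of the consecutive groups
$$X_1,\dots,X_t,\ Z,\ Y_1,\dots,Y_t,\qquad |X_i|=|Y_i|=s,\quad |Z|=q-(t-1)s.$$
The segment has $t$ *window* alternatives. The $i$-th is approved by the $q$ voters in $X_{i+1},\dots,X_t,Z,Y_1,\dots,Y_{i-1}$. Finally, add alternatives $z_1,\dots,z_t$, where $z_i$ is approved by the groups $X_i$ and $Y_i$ of all segments.

There are $N'q+(t+1)tQ=kq$ voters. Without $z_1,\dots,z_t$, every alternative is approved by consecutive voters and every voter approves consecutive windows. So the remaining profile is SC and SP.

A segment has $q+(t+1)s<2q$ voters, so a perfect solution elects at most one of its windows. To fill $k$ seats, it must elect exactly one window per segment and all of $z_1,\dots,z_t$. Each elected window represents all its supporters.

Electing the $i$-th window of an item of size $s$ leaves $2s$ voters of its segment for $z_i$ and $s$ voters for each other $z_h$. Interpret this choice as putting the item into bin $i$. Then $z_i$ receives $tQ$ voters plus the load of bin $i$, which totals $q$ exactly when that load is $Q$. Thus a perfect solution exists if and only if the items can be packed.

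The instance has size polynomial in $N+tQ$, which proves W[1]-hardness. An $f(t)(n+m)^{o(t)}$-time algorithm would solve Bin Packing in $N^{O(1)}Q^{o(t)}$ time for each fixed $t$, contradicting [4] under the ETH. ∎

## 5 Hardness for VCI and linear SC preferences

We first show that no polynomial-time algorithm covers the VCI domain unless P = NP. We then turn the hard profiles into SC rankings.

**Theorem 4.** *For VCI approval profiles, deciding whether a perfect solution exists is NP-hard. This holds even if the intervals are given and $n=kq$ with $q\ge2$.*

*Proof.* We reduce from Independent Set on graphs given with a *two-page embedding*. In such an embedding the vertices lie on a line, and each edge is *upper* or *lower*. No two edges $uv,u'v'$ of the same kind satisfy $u<u'<v<v'$.

This restriction is NP-hard. Independent Set is NP-hard on planar graphs [9]. In polynomial time, a planar graph can be drawn without edge crossings so that the vertices lie on a line and each edge crosses that line at most once [6, 13]. Replace each such crossing by two consecutive subdivision vertices. This gives a two-page embedding, and each replacement raises the independence number by exactly one.

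Let $G$ have $\nu$ vertices, and let $s\in[\nu]$ be the required size of the independent set.

**Switches and arcs.** Replace each vertex $v$ by nine consecutive *switches* $v_1,\dots,v_9$, and identify all switches, in order, with $1,\dots,\mu$, where $\mu=9\nu$. For every $v$ and every $p\in\{1,5\}$, create

- the upper arcs $(v_p,v_{p+3})$ and $(v_{p+1},v_{p+2})$,
- the lower arc $(v_{p+1},v_{p+4})$, and
- the *conflict pair* $\{v_{p+2},v_{p+3}\}$.

For an edge $uv$ with $u<v$, create the upper arc $(u_5,v_1)$ if the edge is upper, and the lower arc $(u_9,v_5)$ if it is lower. No two arcs of the same kind cross.

Each switch $i$ will have a state $x(i)\in\{0,1\}$. An upper arc $(i,j)$ is *respected* if $x(i)\le x(j)$, and a lower arc $(i,j)$ is respected if $x(i)\ge x(j)$. If all arcs are respected, then for $p\in\{1,5\}$,
$$x(v_p)=x(v_{p+4})=1\ \Longrightarrow\ x(v_{p+2})=x(v_{p+3})=1. \tag{5}$$

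Put $H=3\nu+1$, $T=H\mu+3\nu-s$, and $q=T+1$. Switch $i$ has a *weight* $h_i(\xi)$ in each state $\xi$. The weight is $H+1$ for a member of a conflict pair in state 1 and for a switch $v_5$ in state 0. All other weights are $H$.

**Two families of intervals.** Switch $i$ occupies the positions $2i-1$ and $2i$. An arc $(i,j)$ has the interval $[2i,2j-1]$, and a conflict pair $\{i,i+1\}$ has the interval $[2i-1,2i+2]$.

Let $\mathcal U$ contain the intervals of the upper arcs. Let $\mathcal L$ contain those of the lower arcs and the conflict pairs. Add to each family its own copy of the *root* $[1,2\mu]$. Since arcs of the same kind do not cross and no lower arc has an endpoint in a conflict pair, any two members of one family are nested or disjoint.

Both roots have *demand* $T$. Any other $J\in\mathcal U$ has demand $\mathrm{dem}(J)=H|J|/2$. Any other $J\in\mathcal L$ has demand $H|J|/2$ plus the number of conflict pairs whose interval lies in $J$.

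Let $\tau(J)$ be $\mathrm{dem}(J)$ minus the demands of the maximal proper subintervals of $J$ in its family. These subintervals are disjoint, and $T\ge H\mu+2\nu$, so $\tau(J)\ge0$. Within each family,
$$\sum_{J'\subseteq J}\tau(J')=\mathrm{dem}(J).$$

**The profile.** We describe voters and alternatives by their real intervals.

1. Switch $i$ has one *point alternative* at $2i-1$ and one at $2i$. It also has $q$ *local voters*. For each $\xi\in\{0,1\}$, exactly $h_i(\xi)$ of them are at the point $2i-\xi$. The others have the interval $[2i-1,2i]$.
2. Each $J\in\mathcal L$ has $\tau(J)$ *long voters* whose interval has the endpoints of $J$.
3. Each $J=[a,a']\in\mathcal U$ has a *long alternative* $c_J$ with the interval $[a-|J|/(4\mu),\,a']$. It also has $q-\tau(J)$ *anchor voters*, located at the left endpoint of this interval.

With $k=\mu+|\mathcal U|$, there are $\mu q+T+(|\mathcal U|q-T)=kq$ voters.

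An anchor of $J=[a,a']$ lies strictly between $a-1$ and $a$, so she approves no point alternative. If she approves $c_{J'}$, then either $J'$ contains both $a-1$ and $a$, or $J'$ starts at $a$ and $|J'|\ge|J|$. In both cases $J\subseteq J'$.

State $\xi$ of switch $i$ corresponds to electing only its point alternative at $2i-1+\xi$. This alternative has exactly $q-h_i(\xi)$ local supporters. The other $h_i(\xi)$ local voters sit at $2i-\xi$, and we call them *stranded*. Once states are fixed, we abbreviate $h_i(x(i))$ to $h_i$.

**From an independent set to a perfect solution.** Let $S$ be independent with $|S|=s$. Set $x(v_5)=1$ exactly for $v\in S$, and set $x(v_1)=x(v_9)=1-x(v_5)$. For $p\in\{1,5\}$, set
$$x(v_{p+3})=x(v_p),\qquad x(v_{p+1})=x(v_{p+2})=x(v_{p+4}).$$
All arcs are respected, and each conflict pair has exactly one switch in state 1. Hence $\sum_ih_i=H\mu+2\nu+(\nu-s)=T$.

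Elect the corresponding point alternatives and all long alternatives. Give each elected point alternative its local supporters, which leaves $h_i$ *vacancies* at its position. Give each long alternative its own anchors.

We check that every $J\in\mathcal U$ contains at least $\mathrm{dem}(J)$ stranded voters and every $J\in\mathcal L$ contains at least $\mathrm{dem}(J)$ vacancies. The interval of an arc $(i,j)$ contains both positions of each of the $j-i-1$ switches between $i$ and $j$. For a respected upper arc, it also contains the stranded voters of $i$ or of $j$. For a respected lower arc, it also contains the vacancies of $i$ or of $j$. All weights are at least $H$, each conflict pair provides $2H+1$ vacancies, and both totals equal $T$. So all demands are met.

Now process each family in order of increasing length. For $J\in\mathcal U$, assign $\tau(J)$ unassigned stranded voters in $J$ to $c_J$. For $J\in\mathcal L$, assign its $\tau(J)$ long voters to unused vacancies in $J$. This is always possible, because earlier steps have used only $\mathrm{dem}(J)-\tau(J)$ of these resources in $J$. In the end all stranded voters are assigned and all vacancies are filled, so the solution is perfect.

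**From a perfect solution to an independent set.** The two point alternatives of a switch together have at most $q+T<2q$ supporters, so at most one of them is elected. As $k=\mu+|\mathcal U|$, exactly one is elected, and so are all long alternatives. This determines the states. Put
$$E=T-\sum_ih_i,\qquad\text{so that}\qquad E+\sum_i(h_i-H)=3\nu-s<H. \tag{6}$$

The long alternatives represent all anchors and exactly $T$ other voters. The latter include all stranded voters, so exactly $E\ge0$ of them are not stranded. The elected point alternative of switch $i$ represents at least $h_i$ long voters, and we *mark* $h_i$ of them. Exactly $E$ long voters remain unmarked.

We first show that every arc $(i,j)$ is respected. Suppose otherwise, and let $J$ be its interval.

- If the arc is upper, then $x(i)=1$ and $x(j)=0$, so the stranded voters of $i$ and $j$ lie outside $J$. The only anchors who approve an alternative $c_{J'}$ with $J'\subseteq J$ are those of intervals inside $J$. These alternatives therefore represent at least $\mathrm{dem}(J)$ voters who are not anchors. At most $\sum_{i<p<j}h_p$ of those voters are stranded.
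- If the arc is lower, then $x(i)=0$ and $x(j)=1$, so the elected point alternatives of $i$ and $j$ lie outside $J$. There are $\mathrm{dem}(J)$ long voters with intervals inside $J$. At most $\sum_{i<p<j}h_p$ of them are marked.

In both cases, (6) yields the contradiction
$$H(j-i)\le\mathrm{dem}(J)\le E+\sum_{i<p<j}h_p<H(j-i-1)+H.$$

Let $S=\{v: x(v_5)=1\}$, and let $n_\ell$ be the number of conflict pairs with exactly $\ell$ switches in state 1. A conflict pair with both switches in state 0 has $2H+1$ long voters, of whom at most $2H$ are marked. Hence $E\ge n_0$. By (6) and $n_0+n_1+n_2=2\nu$,
$$3\nu-s\ \ge\ n_0+(n_1+2n_2)+(\nu-|S|)\ =\ 3\nu+n_2-|S|.$$

Remove from $S$ every vertex that has a conflict pair with both switches in state 1. At least $|S|-n_2\ge s$ vertices remain. Consider an edge $uv$ with $u<v$ and $u,v\in S$. If it is upper, then $x(v_1)=x(v_5)=1$, so $v$ is removed by (5). If it is lower, then $x(u_5)=x(u_9)=1$, so $u$ is removed. The remaining vertices are therefore independent. ∎

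To pass to Borda misrepresentation, we make all ballots equally large and then refine them to rankings. The ingredients have precedents. Avramidis et al. [1] order VCI profiles to show that they are linearly consistent, Skowron et al. [18] adjust Borda positions with padding alternatives, and Elkind et al. [7] study SC refinements of weak orders. We give a direct argument.

**Theorem 5.** *For SC linear profiles with Borda misrepresentation, Monroe-MW$^{\max}$ is NP-hard.*

*Proof.* Take an instance from Theorem 4, and order both its voters and its alternatives by left endpoint. We claim that
$$\text{if } a \text{ precedes } b, \text{ then all of } A(a)\setminus A(b) \text{ precedes all of } A(b)\setminus A(a). \tag{7}$$
Indeed, suppose that a voter $v\in A(b)$ precedes a voter $w\in A(a)$. Then $\mathrm{left}(v)\le\mathrm{left}(w)\le\mathrm{right}(a)$ and $\mathrm{left}(a)\le\mathrm{left}(b)\le\mathrm{right}(v)$, so $v\in A(a)$.

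**Equal ballot sizes.** Let voter $v$ approve $m_v$ alternatives, and put $D=\sum_v(m-m_v)$. Add $Dq$ *left voters* before the original voters and $Dq$ *right voters* after them. Then add the following alternatives:

- for each original voter $v$, exactly $m-m_v$ *prefix alternatives*, approved by $v$ and all voters before her;
- for each original voter $v$, exactly $m-m_v$ *suffix alternatives*, approved by $v$ and all voters after her;
- for each new voter, $m$ *private alternatives*, approved only by her.

An original voter $v$ now approves $m_v+D+(m-m_v)=m+D$ alternatives, and so does every new voter. Set the committee size to $k+2D$, so that each winner still represents $q$ voters.

Since $q\ge2$, a perfect solution elects no private alternative. The left voters must therefore fill all $D$ prefix alternatives, and the right voters must fill all $D$ suffix alternatives. Hence the new instance has a perfect solution if and only if the original one does.

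Order the alternatives as follows: private alternatives of left voters, prefix alternatives, original alternatives, suffix alternatives, private alternatives of right voters. The original alternatives keep their order, and private alternatives follow the order of their voters.

Property (7) still holds. It is immediate if $a$ is a prefix alternative, if $b$ is a suffix alternative, or if both are original. Otherwise, $a$ is private to a left voter or $b$ is private to a right voter. In the first case, either $A(a)\subseteq A(b)$ or all supporters of $b$ come after that voter. The second case is symmetric.

**Rankings.** Start with the list of alternatives in the above order and go through the voters from left to right. For each voter, move her approved alternatives to the front of the current list, keeping the relative order within the approved and within the unapproved alternatives. The resulting list is her ranking.

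Let $a$ precede $b$ initially. Then $b$ overtakes $a$ only at a voter in $A(b)\setminus A(a)$, and $a$ overtakes $b$ only at a voter in $A(a)\setminus A(b)$. By (7), their order changes at most once, so the linear profile is SC.

Each voter ranks exactly her $m+D$ approved alternatives at the top. A solution therefore has maximum misrepresentation at most $m+D-1$ if and only if it is perfect for the approval profile. ∎

## 6 Conclusion and open questions

For SC approval profiles and fixed $k$, the Monroe rule can be evaluated in almost linear time. For arbitrary $k$, the problem stays polynomial on a circle of voters, but becomes NP-hard for VCI profiles and, under the maximum objective, for SC linear profiles.

Three questions remain. Can the factor $K^2$ in Theorem 1 be lowered, perhaps to a polylogarithmic one when $k$ divides $n$? Can the enumeration of cuts in Theorem 2 be avoided? Finally, our reduction for VCI profiles needs large districts: is the problem tractable on that domain when $n/k$ is bounded?
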